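\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\TD}{\mathsf{TD}}
\newcommand{\LARS}{\mathsf{LARS}}
\newcommand{\EC}{\mathsf{EC}}
\newcommand{\TR}{\mathsf{Tract}}
\newcommand{\ecde}{EC\textsuperscript{DE}}
\newcommand{\nbf}{\mathsf{not}\ }
\newcommand{\p}[1]{\mathit{#1}}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\Ft}{\mathbb{F}_2}
\DeclareMathOperator{\dom}{dom}

\title{Temporal Datalog Expresses All Tractable Stream Queries\\
Exactly up to Three Simultaneous Events per Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward-propagating Temporal Datalog with temporally stratified negation has been proposed as a common target for the languages of composite event recognition, and fragments of LARS and the Event Calculus have been compiled into it.
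We ask how much of event recognition this target covers, and how the three languages compare.
The answers depend on the \emph{rate} of a stream, i.e., the largest number of events of one type that share a time-point.
Call a query \emph{tractable} if it is invariant under renaming objects and an online algorithm answers it with memory and time per step polynomial in the number $n$ of objects seen.
Up to rate three, Temporal Datalog expresses exactly the tractable queries.
At rate four, this fails by an exponential margin: a first-order pattern with several time variables can be recognised with $O(n\log n)$ bits, but needs $2^{\Omega(n)}$ bits in every reasoner that updates its state by formulas with boundedly many object variables.
Globally stratified plain LARS equals Temporal Datalog at every finite rate and is weaker at unbounded rate.
The Event Calculus fragment, given a clock event, is strictly weaker than Temporal Datalog from rate four onwards.
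Below that rate, the two are equal if and only if every polynomial-time database query can be maintained by first-order updates, which is an open problem.
\end{abstract}

\section{Introduction}\label{sec:intro}

In composite event recognition (CER), patterns are written in an event specification language (ESL) and evaluated over a stream that is too long to store.
Choosing an ESL therefore raises two questions.
Which patterns does it lose in comparison with another ESL?
And which does it lose in comparison with an efficient hand-written algorithm?

Mantenoglou~\cite{M26} proposed a common ground for such comparisons: Temporal Datalog with forward-propagating rules and temporally stratified negation, which we abbreviate as TD.
That work compiles into TD globally stratified plain LARS~\cite{BDE18} and \ecde, a variant of the Event Calculus~\cite{KS86} with delayed effects, and suggests that TD materialisation may serve many other ESLs.
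The compilations give two inclusions.
They leave open whether the inclusions are strict, how LARS and \ecde\ relate, and where the scope of TD ends.

We show that all of these questions are governed by the \emph{rate} $b$ of the stream, which bounds the number of simultaneous events of each type.
Our yardstick is the class $\TR$ of queries that treat objects as uninterpreted names and have an online algorithm whose memory and time per step are polynomial in the number $n$ of objects seen.
On streams that carry a clock event, we prove the following classification (Theorem~\ref{th:main}).

\begin{center}
\begin{tabular}{ll}
\toprule
Rate & Expressive power\\
\midrule
$1\le b\le 3$ & $\EC\subseteq\LARS=\TD=\TR$\\
$4\le b<\infty$ & $\EC\subsetneq\LARS=\TD\subsetneq\TR$\\
unbounded & $\EC$ and $\LARS$ are incomparable, and $\EC\cup\LARS\subsetneq\TD\subsetneq\TR$\\
\bottomrule
\end{tabular}
\end{center}

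We make three \textbf{contributions}.
\textbf{First}, we prove that TD is complete up to rate three.
At these rates, every ESL whose queries are tractable embeds in TD, and even in plain LARS.
The embedding respects memory: for each integer $d\ge2$, an algorithm that keeps $O(n^d)$ bits becomes a program that keeps $O(n^d)$ facts.
\textbf{Second}, we prove that at rate four, materialisation can need exponentially more memory than an ordinary algorithm, already for a first-order pattern.
Counting and stored time-stamps do not help.
We give a built-in relation that restores completeness at every finite rate.
\textbf{Third}, we compare the three languages at every rate.
One inclusion remains undecided, namely whether $\EC\subseteq\TD$ is strict for $b\le3$.
We prove that this question is equivalent to a long-standing open problem in dynamic complexity.

\section{Background}\label{sec:background}

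\subsection{Streams and Queries}

An event is a fact over a finite schema of event predicates, with arguments from an infinite set of objects.
A stream $S$ is a sequence $S_1,S_2,\dots$ of finite sets of events, called snapshots.
We write $S_{\le t}$ for its prefix of length $t$, $A_t$ for the set of objects in that prefix, and $n_t$ for $|A_t|$.
Every snapshot contains the nullary clock event $\p{tick}$, which we omit when describing snapshots.
The clock matters only for the Event Calculus, whose initiation rules need an event in order to fire.

\begin{definition}[Rate]
A stream has rate $b\ge1$ if each snapshot contains at most $b$ events of each predicate.
Every stream has rate $\infty$.
\end{definition}

\begin{definition}[Tractable Query]
An $r$-ary query $Q$ assigns to each prefix $S_{\le t}$ a relation $Q(S,t)\subseteq A_t^r$, and commutes with permutations of the objects.
An online algorithm is a deterministic algorithm that keeps a bit string between time-points.
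From this string and $S_t$, it computes an answer and the next string.
It is run on streams whose objects are numbered so that $A_t=\{1,\dots,n_t\}$ for all $t$.
$Q$ is tractable at rate $b$ if an online algorithm answers it on all such streams of rate $b$, with string length and time per step bounded by a polynomial in $n_t$.
\end{definition}

Objects that first appear together may be numbered in any order.
The algorithm may use their numbers freely, as long as its answers are correct.

\subsection{Temporal Datalog}

A TD rule has a head $h(\vv X,T)$ and a body of possibly negated atoms $p(\vv Y,T-k)$.
Here $T$ is the only time variable and each offset $k$ is a non-negative integer.
Atoms are false before time-point~$1$.

\begin{definition}[TD Program]
A TD program is a finite set of such rules that becomes stratified when all conditions with a positive offset are deleted.
It is globally stratified if its predicates can be stratified with these conditions left in place.
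\end{definition}

This is the language of~\cite{M26}, and its perfect model is computed one time-point after another.
In all three languages, we assume that rules are safe and that program constants do not occur in streams.
The answer at $t$ consists of the tuples over $A_t$ for which a designated predicate $\p{out}$ holds.
The \emph{carried arity} of a program is the largest number of object arguments of a predicate that occurs with a positive offset.
With carried arity $d$, only $O(n_t^d)$ facts need to be kept between time-points.

We write $\TD_b$, $\LARS_b$ and $\EC_b$ for the classes of queries, restricted to streams of rate $b$, that the three languages express.
$\TR_b$ is the corresponding class of tractable queries.

\subsection{Update Machines}

FO and LFP denote first-order and least fixed-point logic.
$C^k$ is the logic with $k$ variables, counting quantifiers $\exists^{\ge m}$, and infinite conjunctions and disjunctions.
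We use the following standard facts about finite structures~\cite{L04}.
Stratified Datalog is contained in LFP.
Each LFP formula can be evaluated in polynomial time and is equivalent to a $C^k$ formula for some $k$.
On linearly ordered structures, LFP defines every polynomial-time query (the Immerman--Vardi theorem).

\begin{definition}[Machine]\label{def:machine}
An FO-machine (resp.\ LFP-machine) has a finite set of at least two constants, finitely many state predicates including $\p{out}$, and an FO (LFP) formula $\varphi_R$ for each state predicate $R$.
Its domain $D_t$ consists of $A_t$ and the constants.
All state relations are empty at time $0$.
At time $t$, $R$ is the relation that $\varphi_R$ defines over $D_t$ from $S_t$ and the state at $t-1$.
The carried arity is the largest arity of a state predicate occurring in the formulas.
\end{definition}

\begin{proposition}[Machines and TD]\label{pr:td}
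Every FO-machine is equivalent to a TD program, every TD program is equivalent to an LFP-machine, and every LFP-machine defines a query that is tractable at rate $\infty$.
\end{proposition}
\begin{proof}
A TD program can accumulate $D_t$ in a unary predicate.
It can then evaluate FO formulas by non-recursive rules guarded by that predicate, reading the old state with offset $1$.
No cycle uses offset $0$ only.
For the second claim, the machine stores the facts of the last $k$ time-points, where $k$ is the largest offset.
The current facts follow from these and $S_t$ by a stratified Datalog program.
Finally, the state of an LFP-machine has polynomial size and is updated in polynomial time.
\end{proof}

\section{Event Specification Languages}\label{sec:esl}

We recall the two ESLs of~\cite{M26} and give a normal form for each.

\subsection{LARS}

A plain LARS rule has an atom as its head and applies at every time-point.
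Its conditions are possibly negated atoms and window atoms.
The atom $\boxplus^d\Diamond a$ (resp.\ $\boxplus^d\Box a$) holds at $t$ if $a$ holds at some (each) of $t-d,\dots,t$.
The operator $@$ binds a time-point inside such a window.
We consider globally stratified programs, with the semantics given by the translation in~\cite{M26}, which expands windows into offsets.
In particular, $\boxplus^d\Box a$ is false for $t\le d$.

\begin{proposition}[LARS Normal Form]\label{pr:lars}
Plain LARS and globally stratified TD express the same queries.
\end{proposition}
\begin{proof}
Expanding windows preserves global stratification.
For the converse, we must refer to the previous time-point, although every window includes the current one.
We first build a clock, with indices $i$ taken modulo $3$:
\[
c_1\leftarrow\p{tick},\neg\boxplus^1\Box\,\p{tick}.\qquad
d_i\leftarrow\boxplus^1\Diamond c_i.\qquad
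c_{i+1}\leftarrow\boxplus^1\Box d_i.
\]
The body of the last rule holds at $t$ iff $c_i$ holds at $t-1$, or at both $t$ and $t-2$.
We claim that $c_t$ is the only clock atom $c_i$ true at $t$.
This is clear for $t=1$.
For $t>1$, by induction, the first alternative derives exactly $c_t$.
The second requires $c_{t-2}=c_{t+1}$ at $t$, which in turn requires $c_t$ at $t-1$ or $t-2$, and so never applies.
Now, for a predicate $p$ and each $i$, add
\[
p_i(\vv X)\leftarrow p(\vv X),c_i.\qquad
p^-(\vv X)\leftarrow c_{i+1},\boxplus^1\Diamond p_i(\vv X).
\]
Then $p^-$ holds at $t$ iff $p$ holds at $t-1$.
These rules are positive, so they can join the stratum of $p$, with the clock below all other strata.
Iterating the construction yields every offset.
\end{proof}

\subsection{Event Calculus with Delayed Effects}

In \ecde, a \emph{simple fluent} has initiation and termination rules.
Their bodies contain a positive event, and possibly negated events and fluent values, all at the same time-point.
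A value holds at $t+1$ if it is initiated at $t$, or if it holds at $t$ and is not terminated at $t$.
Initiating one value terminates the others.
An initiation may also schedule another one after a fixed positive delay, subject to the initiations and terminations in between.
A \emph{statically determined fluent} is defined by acyclic rules over possibly negated values of other fluents at the same time-point.
As usual in logic programming, variables that occur only in a body are existential.
Events at $t$ affect fluents from $t+1$, so the answer at $t$ is read from a Boolean fluent $\p{out}$ at $t+1$.

\begin{proposition}[\ecde\ Normal Form]\label{pr:ec}
\ecde\ programs and FO-machines express the same queries.
\end{proposition}
\begin{proof}
A machine can store the values of the simple fluents, together with the initiations and terminations within the longest delay.
From these and $S_t$, FO formulas define, in turn, the statically determined fluents at $t$, the initiations at $t$, the terminations at $t$, and all fluents at $t+1$.

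Conversely, call a Boolean simple fluent \emph{transient} if $\p{tick}$ terminates it whenever it holds.
Such a fluent holds at $t+1$ iff it is initiated at $t$.
We copy each event to a transient fluent, and collect objects and constants in a fluent that is never terminated.
At $t+1$, these fluents represent $S_t$ and $D_t$.
For each state predicate $R$, we introduce a statically determined fluent $R$ and a transient fluent $R'$, which $\p{tick}$ initiates when $R$ holds.
Acyclic rules define $R$ by evaluating $\varphi_R$ over the event copies and the primed fluents.
We guard them by the copy of $\p{tick}$, so that $R$ is empty at time-point $1$.
By induction, fluent $R$ at $t+1$ is the state relation $R$ at $t$.
\end{proof}

\section{Embedding Tractable Queries in Temporal Datalog}\label{sec:embedding}

Throughout this section, the rate $b$ is finite.
We fix a bound $\beta\ge1$ on the number of objects in a snapshot.

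\begin{definition}[Cohort]
A cohort is a non-empty set $A_u\setminus A_{u-1}$, where $A_0=\emptyset$, or a set consisting of one constant.
Cohorts are ordered by arrival, with the constants first.
\end{definition}

Cohorts have at most $\beta$ elements.
If $D_t$ has $N$ cohorts, then $N\ge2$ and $|D_t|\le\beta N$.
Hence every polynomial in $|D_t|$ is less than $N^c$ for some constant $c$, and we may count with lexicographically ordered $c$-tuples of cohorts.
In formulas and rules, any member of a cohort represents it, and ``same cohort'' serves as equality.

\medskip\noindent\textbf{Machines to globally stratified TD.}
We first remove negation from recursion through time.
The construction adapts the classical treatment of Datalog on ordered databases~\cite{P85}.

\begin{theorem}[Global Stratification Suffices]\label{th:global}
At every finite rate, each LFP-machine of carried arity $d$ is equivalent to a globally stratified TD program of carried arity at most $\max(d,2)$.
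\end{theorem}
\begin{proof}
The lower strata derive $\p{obj}(X,T)$ for each argument $X$ of an event, and contain the rules
\begin{align*}
\p{obj}(X,T)&\leftarrow\p{obj}(X,T-1).\\
\p{new}(X,T)&\leftarrow\p{obj}(X,T),\nbf\p{obj}(X,T-1).\\
\p{earlier}(X,Y,T)&\leftarrow\p{obj}(X,T-1),\p{new}(Y,T).\\
\p{earlier}(X,Y,T)&\leftarrow\p{earlier}(X,Y,T-1).\\
\p{start}(T)&\leftarrow\p{tick}(T),\nbf\p{tick}(T-1).
\end{align*}
Call a relation \emph{basic} if it is FO-definable over $D_t$ from these predicates, the constants and $S_t$.
Basic relations are definable by non-recursive stratified rules.
They include $\p{first}$, $\p{last}$ and $\p{succ}$ on cohorts and on tuples of cohorts.
They also include $\p{list}(Y_1,\dots,Y_\beta)$, which states that $\{Y_1,\dots,Y_\beta\}$ is a cohort.

We claim that, for each LFP formula $\varphi$, a negation-free Datalog program computes both $\varphi$ and $\neg\varphi$ over $D_t$.
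Its inputs are basic relations, the other relations occurring free in $\varphi$, and their complements.
We use induction on $\varphi$, assuming without loss of generality that fixed points have no first-order parameters.
Atoms and Boolean connectives are immediate.
For quantifiers, it suffices to compute $\exists y\,\psi$ and $\forall y\,\psi$ from $\psi$.
The former is a projection.
For the latter, we scan the cohorts:
\begin{align*}
\p{ok}(\vv X,Y_1)&\leftarrow\p{list}(Y_1,\dots,Y_\beta),\psi(\vv X,Y_1),\dots,\psi(\vv X,Y_\beta).\\
\p{upto}(\vv X,Y)&\leftarrow\p{first}(Y),\p{ok}(\vv X,Y).\\
\p{upto}(\vv X,Y)&\leftarrow\p{upto}(\vv X,Z),\p{succ}(Z,Y),\p{ok}(\vv X,Y).\\
\p{all}(\vv X)&\leftarrow\p{upto}(\vv X,Y),\p{last}(Y).
\end{align*}
The least fixed point of $\psi$ in a relation $U$ is reached in fewer than $N^c$ stages, for a constant $c$.
Take the program for $\psi$, and add $c$ stage arguments to $U$, to its complement $\overline U$, and to all derived predicates.
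At the first stage, $U$ is empty and $\overline U$ is full.
At each later stage, they copy the two outputs of the preceding stage.
The last stage holds the fixed point and its complement.
This proves the claim.

We apply the claim at each time-point to each $\varphi_R$, obtaining $R$ and $\overline R$.
The old value of $R$ is read from $R$ with offset $1$.
Its complement over $D_t$ is the union of $\overline R$ with offset $1$ and a basic relation.
That relation contains all tuples at $t=1$, and afterwards the tuples with a new object.
All these rules are positive and form one top stratum.
Positive offsets are needed only for $\p{tick}$, $\p{obj}$, $\p{earlier}$, and the state predicates that occur in formulas together with their complements.
\end{proof}

\noindent\textbf{Algorithms to machines.}
An online algorithm sees numbered objects, whereas a machine cannot tell symmetric objects apart.
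We let the machine run the algorithm on a canonical copy $S^*$ of the stream, while tracking \emph{all} isomorphisms from $S$ to $S^*$.

\begin{definition}[Labelling]
A labelling of $A_t$ is a function $\lambda\colon A_t\to\{1,\dots,\beta\}$ that maps each cohort $C\subseteq A_t$ bijectively to $\{1,\dots,|C|\}$.
It numbers the objects from $1$ to $n_t$, first by cohort and then by label.
We write $\lambda(S_t)$ for the renumbered snapshot.
\end{definition}

We order numbered events by predicate and then lexicographically.
Of two numbered snapshots, the smaller is the one that contains the least event of their symmetric difference.

\begin{algorithm}[h]
\caption{$\mathsf{Canon}$}\label{alg:canon}
\textbf{Input}: A stream $S$.\quad
\textbf{Output}: A stream $S^*$ and sets $\Lambda_t$ of labellings.
\begin{algorithmic}[1]
\State $\Lambda_0:=\{\text{the empty labelling}\}$
\For{$t=1,2,\dots$}
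\State $\Lambda_t^+:=$ all labellings of $A_t$ that extend a member of $\Lambda_{t-1}$
\State $S^*_t:=\min\{\lambda(S_t)\mid\lambda\in\Lambda_t^+\}$
\State $\Lambda_t:=\{\lambda\in\Lambda_t^+\mid\lambda(S_t)=S_t^*\}$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:canon} defines the copy.
By induction, $\Lambda_t$ is non-empty and its numberings are exactly the isomorphisms from $S_{\le t}$ to $S^*_{\le t}$.
Thus $\Lambda_t=\lambda G_t$ for any $\lambda\in\Lambda_t$, where $G_t$ is the group of permutations of $A_t$ that preserve each of $S_1,\dots,S_t$.
For a tuple $\vv i$ of labels, let $\p{lab}_{\vv i}(\vv x)$ hold at $t$ iff $\lambda(\vv x)=\vv i$ for some $\lambda\in\Lambda_t$.

\begin{example}[$\mathsf{Canon}$]
Let $S_1=\{\p{repair}(a),\p{repair}(a')\}$, $S_2=\{\p{link}(a,c),\p{link}(a',c')\}$ and $S_3=\{\p{warning}(c')\}$.
Then $S_2^*=\{\p{link}(1,3),\p{link}(2,4)\}$, and $\Lambda_2$ consists of the two labellings that give $a$ and $c$ the same label.
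Next, $S_3^*=\{\p{warning}(3)\}$, and only the labelling that gives $a'$ and $c'$ label $1$ survives.
The earlier snapshots of $S^*$ do not change.
\end{example}

The set $\Lambda_t$ may have exponential size.
At rate three, however, it is determined by its projections to pairs of objects.

\begin{lemma}[Majority]\label{le:maj}
Let $g_1,g_2,g_3$ be permutations of a set $O$ with at most three elements.
There is an index $i$ such that, wherever two of the permutations agree, $g_i$ takes their common value.
\end{lemma}
\begin{proof}
Otherwise, for each $i$, there is a point $x_i$ where the other two permutations agree and $g_i$ differs.
These points are distinct, so $O=\{x_1,x_2,x_3\}$, and any two of the permutations agree at exactly one point.
Any two therefore differ by a transposition and have opposite signs.
This is impossible for three permutations.
\end{proof}

\begin{lemma}[Pairs Suffice]\label{le:pairs}
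Let $S$ have rate $3$.
A partial assignment of labels to $A_t$ extends to a member of $\Lambda_t$ iff each of its restrictions to at most two objects does.
\end{lemma}
\begin{proof}
The $G_t$-orbit of an event of $S_u$, where $u\le t$, consists of events of $S_u$ with the same predicate.
It thus has at most three elements.
Taking the $j$-th argument maps this orbit onto an orbit of objects, and every object orbit arises in this way.
The map commutes with $G_t$, so its fibres have equal size.
Hence it is a bijection, or its image is a single object.

Let $g_1,g_2,g_3\in G_t$.
For each of these orbits $O$, of events or of objects, let $i(O)$ be the least index given by Lemma~\ref{le:maj}.
Two orbits related by a bijection that commutes with $G_t$ get the same index.
Let $g$ be the permutation that acts as $g_{i(O)}$ on each object orbit $O$.
If an event $e$ has orbit $O$, then each of its arguments is fixed by $G_t$ or lies in an orbit with index $i(O)$.
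Therefore $g(e)=g_{i(O)}(e)$, and so $g\in G_t$.
Moreover, $g$ takes the common value wherever two of $g_1,g_2,g_3$ agree.
Since $\Lambda_t=\lambda G_t$, any three members of $\Lambda_t$ likewise have a ``majority'' in $\Lambda_t$.

Now let $\mu$ be a partial assignment whose restrictions to at most two objects extend.
We use induction on its size.
If $\mu$ is defined on three distinct objects $a_1,a_2,a_3$, choose $\lambda_j\in\Lambda_t$ that agrees with $\mu$ except possibly at $a_j$.
On each object of $\dom\mu$, at least two of the $\lambda_j$ agree with $\mu$.
Hence their majority extends $\mu$.
The converse is immediate.
\end{proof}

\begin{lemma}[Maintaining Labels]\label{le:lab}
At rate $3$, an FO-machine of carried arity two maintains the cohorts, their order, and any fixed finite set of relations $\p{lab}_{\vv i}$.
\end{lemma}
\begin{proof}
The machine stores $A_t$, the cohort order, and the binary relations $\p{lab}_{ij}$.
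By Lemma~\ref{le:pairs}, an assignment $\vv x\mapsto\vv i$ extends to a member of $\Lambda_t^+$ iff both of the following hold.
\begin{itemize}
\item Every two old objects in $\vv x$, not necessarily distinct, satisfy the stored relation for their labels.
\item The new objects in $\vv x$ get labels at most $|A_t\setminus A_{t-1}|$, and get equal labels exactly when they are equal.
\end{itemize}
For fixed $\vv i$, this is an FO condition.

Call an assignment that satisfies it a \emph{candidate} if $\vv x$ lists the objects of $S_t$ without repetition.
Candidates have length at most $\beta$, so FO can quantify over them.
Each candidate determines $\lambda(S_t)$, with every number represented by a cohort and a label.
Using the cohort order, FO can compare two such snapshots, and so can identify the candidates that yield $S_t^*$.
Finally, $\p{lab}_{\vv i}(\vv x)$ holds at $t$ iff the concatenation of $\vv x\mapsto\vv i$ with one of those candidates extends to a member of $\Lambda_t^+$.
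\end{proof}

\begin{theorem}[Completeness]\label{th:complete}
For $b\le3$, every query $Q$ that is tractable at rate $b$ is expressed, on streams of rate $b$, by a globally stratified TD program.
If the algorithm witnessing tractability keeps $O((n_t+1)^d)$ bits, for an integer $d\ge2$, then carried arity $d$ suffices.
\end{theorem}
\begin{proof}
We extend the machine of Lemma~\ref{le:lab}.
The snapshot $S_t^*$ consists of the images of the events $e(\vv x)\in S_t$ under the assignments $\vv x\mapsto\vv i$ with $\p{lab}_{\vv i}(\vv x)$.
It is thus FO-definable as finitely many relations on cohorts, one for each predicate and tuple of labels.
The cohort sizes are FO-definable too.

The stream $S^*$ has rate $b$ and is numbered as the algorithm requires.
The string kept on $S^*$ has $O(N^d)$ bits, so it fits in finitely many $d$-ary relations on the cohorts present at that time.
One step of the algorithm is then a polynomial-time transformation of relations on the linearly ordered set of cohorts.
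By the Immerman--Vardi theorem, LFP formulas define the next string and $Q(S^*,t)$.
As $Q$ commutes with renaming, $\vv x\in Q(S,t)$ iff, for some $\vv i$ with $\p{lab}_{\vv i}(\vv x)$, the cohorts of $\vv x$ with labels $\vv i$ form a tuple of $Q(S^*,t)$.
We obtain an LFP-machine of carried arity at most $d$, and Theorem~\ref{th:global} applies.
\end{proof}

The bound on the rate was used only to maintain $\p{lab}$.
Supplying it as a built-in therefore gives a complete language at higher rates.

\begin{proposition}[Completeness with Labels]\label{pr:builtin}
For every finite $b$, TD and plain LARS, with the relations $\p{lab}_{\vv i}$ as additional input predicates, both express exactly $\TR_b$.
\end{proposition}
\begin{proof}
The proofs of Theorems~\ref{th:global} and~\ref{th:complete} apply with $\p{lab}_{\vv i}$ treated as basic, and so does Proposition~\ref{pr:lars}.
It remains to show that each $\p{lab}_{\vv i}$ is tractable.
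We keep the cohorts, one $\lambda\in\Lambda_t$, and generators of $G_t$.
At time $t$, extend $\lambda$ arbitrarily to a labelling of $A_t$ and let $G^+=G_{t-1}\times\mathrm{Sym}(A_t\setminus A_{t-1})$, so that $\Lambda_t^+=\lambda G^+$.
Since $G^+$ preserves cohorts, the orbit of $S_t$ has at most $\beta^\beta$ members.
Enumerate it with coset representatives $g$, and replace $\lambda$ by a $\lambda g$ that gives the least snapshot.
The stabiliser of $S_t$ is $G_t$.
Its Schreier generators can be computed and reduced to $O(n_t^2)$ generators in polynomial time~\cite{FHL80}.
The relation $\p{lab}_{\vv i}$ follows from $\lambda$ and the orbits of $G_t$ on tuples of the length of $\vv i$.
\end{proof}

\noindent\textbf{Algorithms to \ecde.}
Lemma~\ref{le:lab} uses FO updates only, so symmetry is no obstacle for \ecde\ up to rate three.
What remains is a question about computation.
Consider the following statement.
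\begin{quote}
\textbf{(D)} For every polynomial-time database query $Q'$ that commutes with renaming, some FO-machine outputs $Q'(S_1\cup\dots\cup S_t)$ on all streams with at most one event per time-point.
\end{quote}
This is the insertion-only, growing-domain form of the assertion that DynFO contains all polynomial-time queries~\cite{DST95,PI97,DKMSZ18}.
No polynomial-time query is known to lie outside DynFO~\cite{SVZ18}.

\begin{theorem}[\ecde\ at Low Rates]\label{th:dyn}
For each $b\le3$, we have $\EC_b=\TD_b$ iff (D) holds.
\end{theorem}
\begin{proof}
The stream query in (D) is tractable.
So $\EC_b=\TD_b$ implies (D), by Theorem~\ref{th:complete} and Proposition~\ref{pr:ec}.
Conversely, assume (D) and let $Q$ be tractable at rate $b$.
As in Theorem~\ref{th:complete}, it suffices to build an FO-machine that is given the cohort order and $S_t^*$, and computes $Q(S^*,t)$.

A \emph{record} is a symbol from a fixed finite alphabet with a tuple of cohorts, whose length depends on the symbol.
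Each $S_t^*$ is one record, whose symbol lists the predicates and labels of its events.
A \emph{checkpoint} for time $u$ has one record per cohort, in order, giving its number of stream objects.
These are followed by one record per bit of the algorithm's string at $u$.
A \emph{log} for time $t$ is a checkpoint for some $u\le t$, followed by $S^*_{u+1},\dots,S^*_t$.
We encode a record with symbol $a$ and cohorts $\vv x$ as a fact $a(p',p,\vv x)$.
Here $p$ is a fresh position and $p'$ is the preceding position, or $p$ itself in the first record.
From the facts of a log, $Q(S^*,t)$ and the string at $t$ are computable in polynomial time, as relations on cohorts.
We let these relations be empty on databases that are not logs, and enforce the resource bounds of the algorithm on invalid checkpoints.
By (D), an FO-machine $M$ maintains them while records are appended.

A single log would grow without bound, so we simulate a \emph{main} and a \emph{spare} copy of $M$, and store both logs.
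We represent the elements of their domains by tagged $c$-tuples of cohorts, taking the least unused tuple as a fresh position.
While the logs have at most $N^c$ records, one FO update can reset a copy or simulate any fixed number of its steps.

At time $1$, the main copy receives the constant-size checkpoint for time $0$.
It receives $S_t^*$ at every $t$, and supplies the answer.
From time $1$ on, we work in rounds.
When a round starts at time $u$, we save the checkpoint for $u$, which the main copy provides, and reset the spare copy.
Let this checkpoint have $\ell$ records.
At each of the next $\ell$ time-points, the spare copy receives the next two records of the sequence formed by the checkpoint and $S^*_{u+1},S^*_{u+2},\dots$.
These are read through pointers into the saved relations and the main log.
At time $u+j$, we need $2j$ records and $\ell+j$ exist.
At time $u+\ell$, the spare copy is up to date, so the copies swap roles and a new round starts.

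A log has $2\ell$ records when it becomes the main log, and grows for one further round.
Its length is thus at most three times that of the longest checkpoint so far, which is less than $N^c$ for a suitable constant $c$.
\end{proof}

\section{Limits of Materialisation}\label{sec:limits}

We now prove three separations.
The first two use streams with at most four events per time-point in total.
Four events can state a parity constraint on three pairs of objects without singling out a member of any pair, as in the construction of Cai, F\"urer and Immerman~\cite{CFI92}.

Let $V$ be a finite set of \emph{nodes}, where each $v\in V$ has two objects $v^0,v^1$.
Superscripts are added in $\Ft$.

\begin{definition}[Flip System]
A flip is a partial function $\alpha\colon V\to\Ft$.
It sends $v^a$ to $v^{a+\alpha(v)}$ for $v\in\dom\alpha$, and fixes all elements that belong to no node.
A $k$-system is a finite or infinite sequence $F_0\supseteq F_1\supseteq\cdots$ of sets of flips on at most $k$ nodes, such that:
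\begin{itemize}
\item each $F_r$ is closed under restriction; and
\item for each $\alpha\in F_{r+1}$ on fewer than $k$ nodes and each $v\in V$, some extension of $\alpha$ in $F_r$ is defined at $v$.
\end{itemize}
\end{definition}

Consider structures $\mathfrak A,\mathfrak B$ with the same domain, which contains both or neither of the objects of each node.
A flip $\alpha$ \emph{respects} a formula $\varphi$ if $\mathfrak A\models\varphi(\vv a)\Leftrightarrow\mathfrak B\models\varphi(\alpha(\vv a))$ whenever $\alpha(\vv a)$ is defined.
The next lemma is the usual bijective game argument~\cite{H96}.

\begin{lemma}[Flips]\label{le:flip}
If the flips in $F_r$ respect the atomic formulas, then the flips in $F_{r+q}$ respect the $C^k$ formulas of quantifier rank at most $q$.
If, moreover, the system is infinite and constant, then they respect all $C^k$ formulas.
\end{lemma}
\begin{proof}
We use induction on formulas, where only $\exists^{\ge m}y\,\psi$ needs an argument.
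An assignment $\vv a$ to its free variables involves fewer than $k$ nodes, and we restrict $\alpha$ to these.
For each node $v$, choose an extension $\alpha_v$ in the preceding set of the system.
Let $\pi$ act as $\alpha_v$ on $v^0,v^1$ and fix all other elements.
Then $\pi$ is a bijection of the domain.
By induction, $\mathfrak A\models\psi(\vv a,c)$ iff $\mathfrak B\models\psi(\alpha(\vv a),\pi(c))$, so both sides have equally many witnesses.
\end{proof}

\noindent\textbf{An exponential memory gap.}
Our first lower bound applies to a model that is much more liberal than TD.

\begin{definition}[$k$-Variable Reasoner]
A $k$-variable reasoner is a machine as in Definition~\ref{def:machine}, except that it may have countably many state predicates, each of arity at most $k$.
Its update formulas are arbitrary $C^k$ formulas and may depend on $t$.
\end{definition}

By Proposition~\ref{pr:td}, every TD program is such a reasoner for some $k$, with polynomially many bits of state.
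Time-stamps and counters may be placed in predicate names.
The model thus also covers reasoners that retain time-stamped facts and use rules with several time variables to derive and discard them.

Our query uses events $\p{gate}/4$, $\p{item}/1$, $\p{sep}/0$ and $\p{pick}/1$.
A \emph{gadget} is a snapshot of the form
\[
\{\p{gate}(\kappa,x^a,y^c,z^{a+c})\mid a,c\in\Ft\}
\]
on seven distinct objects.
Its \emph{key} is $\kappa$, and its \emph{pairs} are $\{x^0,x^1\}$, $\{y^0,y^1\}$ and $\{z^0,z^1\}$.
Gadgets at different time-points count as different.
An object $o$ is \emph{picked} if $\p{pick}(o)$ has occurred.
A gadget is \emph{violated} if none of its events has its last three arguments picked.
A \emph{block} is the set of arguments of the $\p{item}$ events between two consecutive $\p{sep}$ events.

\begin{definition}[Audit Query]
The Boolean query $\mathsf{Audit}$ holds on a prefix iff:
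\begin{enumerate}
\item its non-empty snapshots are, in this order, some gadgets, some single $\p{item}$ or $\p{sep}$ events, and some single $\p{pick}$ events;
\item any two pairs are equal or disjoint, and each pair belongs to exactly two gadgets, which have the same key;
\item exactly one object of each pair is picked, and no key has two violated gadgets; and
\item some block equals the set of keys that have a violated gadget.
\end{enumerate}
\end{definition}

Each condition is a first-order statement about objects and ordered time-points.
Thus $\mathsf{Audit}$ is expressible by a non-recursive program with negation, several time variables and time comparisons.

\begin{theorem}[Memory Gap]\label{th:gap}
$\mathsf{Audit}$ has an online algorithm, for all streams, with $O(n_t\log n_t)$ bits and polynomial time per step.
For all $k,m\ge1$, there are $2^{2^m}$ prefixes of rate $4$, with the same length and the same $O(km)$ objects, that lead to pairwise different states in every $k$-variable reasoner answering $\mathsf{Audit}$ at rate $4$.
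Hence such a reasoner needs $2^{\Omega(n/k)}$ bits on some prefixes with $n$ objects, for infinitely many $n$, under any injective encoding of its states.
\end{theorem}
\begin{proof}
\emph{The algorithm.}
It checks condition~1 on the fly and stores the gadgets.
It rejects permanently once two different pairs overlap or a pair occurs a third time, so it stores at most $n_t$ gadgets.
When the gadgets end, it checks condition~2.
It then provisionally picks the smaller number in each pair, and computes the set $K$ of keys with an odd number of violated gadgets.
Switching the pick in one pair changes the status of exactly two gadgets, which have the same key.
So $K$ does not depend on the picks, and under condition~3 it is the set mentioned in condition~4.
The algorithm compares each block with $K$ as the block ends, and keeps one bit that records a match.
Finally, it stores the actual picks and checks condition~3.
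This meets the stated bounds.

\emph{The streams.}
There is an $\varepsilon>0$ such that, for every large even size, some simple $3$-regular graph of that size has at least $\varepsilon|U|$ edges leaving each set $U$ of at most half its vertices~\cite{B88}.
Take such a graph $\Gamma$, with edge set $E$, whose size exceeds $2k/\varepsilon$ and is $O(k)$.
After at most $k$ edges are deleted, some component contains more than half the vertices, since otherwise the boundaries of the components would sum to more than $2k$.
Call it the \emph{large} component.

Fix a vertex $w_0$ and keys $\kappa_1,\dots,\kappa_m$, and let $V=\{1,\dots,m\}\times E$.
For a set $K$ of keys, let $\delta_{i,w}=1$ if $\kappa_i\in K$ and $w=w_0$, and $\delta_{i,w}=0$ otherwise.
The prefix $P_K$ lists, in a fixed order of all $i$ and vertices $w$, the gadgets
\[
\{\p{gate}(\kappa_i,x^a,y^c,z^{a+c+\delta_{i,w}})\mid a,c\in\Ft\},
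\]
where $x,y,z$ are the nodes $(i,e)$ of the three edges at $w$.
For a family $\mathcal K$ of sets of keys, the segment $B_{\mathcal K}$ lists the members of $\mathcal K$ as blocks.
We pad all these segments with empty snapshots to a common length.
The segment $R$ picks every $v^0$, one at a time.
At the end of $P_KB_{\mathcal K}R$, the violated gadgets are those with $\delta_{i,w}=1$.
So $\mathsf{Audit}$ holds there iff $K\in\mathcal K$.

\emph{The flips.}
Fix $K$.
Call $f\colon E\to\Ft$ \emph{correct} at $(i,w)$ if its values on the edges at $w$ sum to $\delta_{i,w}$.
In that case, flipping by $f$ maps the gadget $(i,w)$ of $P_\emptyset$ onto that of $P_K$.
Let $F$ consist of the flips $\alpha$ on at most $k$ nodes with the following property.
For each $i$, the partial function $e\mapsto\alpha(i,e)$, with domain $E_i$, extends to some $f$ that is correct at all $(i,w)$, except possibly for one vertex in the large component of $\Gamma-E_i$.

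The empty flip is in $F$, as $f=0$ shows.
$F$ is closed under restriction, because restoring edges enlarges the large component.
To extend $\alpha$ to $(i,e)$, take a path in $\Gamma-E_i$ from the exceptional vertex, if there is one, to the large component of $\Gamma-E_i-e$.
Toggling $f$ along the path moves the exception to its other end and changes nothing on $E_i$.
We then set $\alpha(i,e)=f(e)$.
Thus $F,F,\dots$ is a $k$-system.

The flips in $F$ respect the events of corresponding snapshots of $P_\emptyset B_{\mathcal K}$ and $P_KB_{\mathcal K}$.
Indeed, if $\alpha$ is defined on an event of gadget $(i,w)$ in either stream, then $w$ is isolated in $\Gamma-E_i$, and so is not exceptional.
All other events mention keys only.
By Lemma~\ref{le:flip} and induction on time, these flips also respect the states of the reasoner on the two streams.

\emph{Counting states.}
Every tuple of at most $k$ elements is covered by a flip in $F$, and $F$ does not depend on $\mathcal K$.
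Hence the state after $P_KB_{\mathcal K}$ is determined by $K$ and the state after $P_\emptyset B_{\mathcal K}$.
Suppose that $P_\emptyset B_{\mathcal K}$ and $P_\emptyset B_{\mathcal K'}$ lead to the same state.
Then so do $P_KB_{\mathcal K}$ and $P_KB_{\mathcal K'}$, for every $K$.
Appending $R$ gives $K\in\mathcal K\Leftrightarrow K\in\mathcal K'$, so $\mathcal K=\mathcal K'$.
The $2^{2^m}$ prefixes $P_\emptyset B_{\mathcal K}$ therefore lead to different states, one of which needs at least $2^m$ bits.
They have $m(1+2|E|)=O(km)$ objects.
\end{proof}

\noindent\textbf{Recursion within a time-point.}
Four simultaneous events also separate \ecde\ from the other two languages.
Let $P_\oplus$ be the following negation-free program.
\begin{align*}
g(X,Y,Z,T)&\leftarrow\p{xor}(X,Y,Z,T). & g(X,Y,Z,T)&\leftarrow g(X,Y,Z,T-1).\\
\p{out}(X,T)&\leftarrow\p{pick}(X,T). & \p{out}(X,T)&\leftarrow\p{out}(X,T-1).\\
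\p{out}(Z,T)&\leftarrow\p{out}(X,T),\p{out}(Y,T),g(X,Y,Z,T).
\end{align*}

\begin{theorem}[Latency of \ecde]\label{th:latency}
No \ecde\ program is equivalent to $P_\oplus$ at rate $4$.
Moreover, for each \ecde\ program there are $\eta>0$ and, for infinitely many $n$, a stream of rate $4$ with $n$ objects, a time $t_0$ and objects $z^0,z^1$ such that:
\begin{itemize}
\item from $t_0$ onwards, $P_\oplus$ outputs $z^0$ and not $z^1$; and
\item from $t_0$ to $t_0+\eta n/\log^2n$, each answer of the \ecde\ program contains both or neither.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:ec}, consider an FO-machine whose formulas have at most $k\ge1$ variables and quantifier rank at most $q\ge1$.
Let $L$ be large and $h=\lceil(k+3)\log_2L\rceil$.
We build a long linear computation in which every small linear dependency is local.

\emph{The equations.}
Take invertible $h\times h$ matrices $M_0,\dots,M_{L-1}$ over $\Ft$.
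For $0\le j\le L$, layer $j$ contains nodes $u_{j,1},\dots,u_{j,h}$.
For $j<L$, it also contains nodes $p_{j,i,s}$ with $1\le i\le h$ and $0\le s<h$.
We write $p_{j,i,h}$ for the node $u_{j+1,i}$.
The equations are, for $1\le s\le h$,
\[
p_{j,i,0}=u_{j,1}+u_{j,1},\qquad
p_{j,i,s}=p_{j,i,s-1}+
\begin{cases}u_{j,s}&\text{if }M_j[i,s]=1,\\ p_{j,i,0}&\text{otherwise.}\end{cases}
\]
Assign the $i$-th unit row vector to $u_{0,i}$.
The equations then assign a vector $\nu(v)\in\Ft^h$ to every node $v$.
Let $W_j=M_{j-1}\cdots M_0$, with $W_0$ the identity.
For $v$ in layer $j$, we have $\nu(v)=c_vW_j$, where $c_v$ is a fixed unit vector or a truncated row of $M_j$.
In particular, $z=u_{L,1}$ has $\nu(z)\ne0$.

A \emph{circuit} is a minimal non-empty set of nodes whose vectors sum to zero.
We claim that, for some choice of the matrices, every circuit with at most $k+1$ nodes occupies consecutive layers.
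Choose the matrices independently and uniformly.
Fix a set $C$ and a layer $j$ that misses $C$, with nodes of $C$ both below and above it.
The vectors below sum to $wW_j$, where $w$ depends only on $M_0,\dots,M_{j-1}$.
Those above sum to $w'M_jW_j$, where $w'$ depends only on $M_{j+1},\dots,M_{L-1}$.
If $C$ is a circuit, then $w'M_j=w\ne0$.
Given the other matrices, this has probability at most $1/(2^h-1)$.
There are at most $L|V|^{k+1}$ choices of $(C,j)$, and $|V|=\Theta(L\log^2L)$.
For large $L$, this number is less than $2^h-1$, which proves the claim.

\emph{The stream.}
For each equation $v=x+y$, one snapshot consists of the events $\p{xor}(x^a,y^c,v^{a+c})$ with $a,c\in\Ft$.
These snapshots end at some time $t_1$, by which all $n=2|V|$ objects have appeared.
The next $h$ snapshots pick the objects $u_{0,i}^0$, one at a time, and all later snapshots are empty.
From $t_0=t_1+h$ onwards, $P_\oplus$ outputs exactly the objects $v^0$.

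\emph{The flips.}
For $rk<L$, let $F_r$ consist of the flips $\alpha$ on at most $k$ nodes such that:
\begin{enumerate}
\item[(a)] some linear $f\colon\Ft^h\to\Ft$ has $f(\nu(z))=1$ and $f(\nu(v))=\alpha(v)$ for all $v\in\dom\alpha$; and
\item[(b)] $\alpha(v)=0$ for all $v\in\dom\alpha$ in layers $0,\dots,rk$.
\end{enumerate}
These sets decrease and are closed under restriction.
Let $\alpha\in F_{r+1}$ have fewer than $k$ nodes and witness $f$, and let $v\notin\dom\alpha$.
If $\nu(v)$ is outside the span of the vectors of $\dom\alpha\cup\{z\}$, we change $f$ so that $f(\nu(v))=0$, keeping its values on the span.
In either case, we set $\alpha(v)=f(\nu(v))$.
It remains to check (b) when $\nu(v)$ is in the span and the layer of $v$ is at most $rk$.
Then $v$ lies in a circuit $C\subseteq\dom\alpha\cup\{z,v\}$, which has at most $k+1$ nodes.
By the claim, $C$ lies in layers up to $(r+1)k<L$.
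So $z\notin C$ and $\alpha$ vanishes on $C\setminus\{v\}$, whence $f(\nu(v))=0$.
Thus the $F_r$ form a $k$-system.

For linear $f$, the total flip $v\mapsto f(\nu(v))$ preserves every snapshot up to $t_1$, and hence the state at $t_1$.
By (a), the flips in $F_0$ respect this state, compared with itself.
By (b), they respect all later snapshots.
Lemma~\ref{le:flip} and induction show that the flips in $F_{jq}$ respect the state at $t_1+j$, as long as $jqk<L$.
Each of these sets contains the flip $\{z\mapsto1\}$, so the machine treats $z^0$ and $z^1$ alike at all these times.
As $L/(qk)-h-1=\Omega(n/\log^2n)$, the theorem follows.
\end{proof}

\noindent\textbf{Negation through time.}
Theorem~\ref{th:global} fails at unbounded rate.
We show this with the game trees that Kolaitis used to separate stratified Datalog from LFP~\cite{K91}.

\begin{theorem}[Unbounded Rate]\label{th:unbounded}
$\EC_\infty\not\subseteq\LARS_\infty$.
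\end{theorem}
\begin{proof}
Consider the FO-machine that accumulates events $\p{edge}/2$ and $\p{goal}/1$, and updates $\p{out}(x)$ by
\[
\p{goal}(x)\vee\exists y\,(\p{edge}(x,y)\wedge\neg\p{out}(y)),
\]
where $\p{edge}$ and $\p{goal}$ denote the accumulated relations.
By Propositions~\ref{pr:lars} and~\ref{pr:ec}, it suffices to show that no globally stratified TD program is equivalent to it.
Take such a program, with events in stratum $0$, further strata $1,\dots,s$, and at most $k\ge1$ object variables per rule.

We use two trees of height $s+1$, whose vertices are \emph{winning} or \emph{losing}.
Leaves have height $0$.
Every other vertex has $k$ winning children, and a winning vertex has $k$ losing children in addition.
One tree has a winning root and the other a losing root.
Each gives a stream whose first snapshot lists the edges from parents to children and marks the winning leaves by $\p{goal}$.
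All later snapshots are empty.
From time $s+2$ onwards, the machine outputs exactly the winning vertices.

Let $\vv a,\vv c$ be tuples from either tree, in which constants may also occur at matching positions.
Write $\vv a\equiv_j\vv c$ if the subtrees formed by the root, their vertices and all ancestors are isomorphic by a map that sends $\vv a$ to $\vv c$ and preserves the status of vertices of height below $j$.
Write $\vv a\preceq_j\vv c$ if this map also sends winning vertices of height $j$ to winning vertices.

If $\vv a\preceq_j\vv c$ and $\vv a$ has fewer than $k$ distinct vertices, then each vertex $a$ has a partner $c$ with $\vv aa\preceq_j\vv cc$.
To see this, extend the map down the path to $a$, always choosing an unused child.
Choose a losing child for a losing vertex of height below $j$, and a winning child otherwise.
In the first case, the parent is winning and has height at most $j$, so its image is winning and has $k$ losing children.
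Fewer than $k$ children of any vertex are in use, so a choice always exists.

We show, by induction on $j$, that predicates of stratum $j$ are invariant under $\equiv_{j+1}$ at every time-point.
This holds for $j=0$.
For $j\ge1$, the relation $\preceq_j$ implies $\equiv_j$, and so preserves all literals over lower strata.
It then preserves facts of stratum $j$, by induction on their derivations: we extend the related head tuples to all vertices of the ground rule, and transfer its body.
Since $\equiv_{j+1}$ implies $\preceq_j$ in both directions, the induction is complete.
The two roots are related by $\equiv_{s+1}$, so the program treats them alike at all times, whereas the machine does not.
\end{proof}

We can now assemble the classification.

\begin{theorem}[Classification]\label{th:main}
On streams with a clock event:
\begin{enumerate}
\item for $1\le b\le3$, $\EC_b\subseteq\LARS_b=\TD_b=\TR_b$, and the inclusion is an equality iff (D) holds;
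\item for $4\le b<\infty$, $\EC_b\subsetneq\LARS_b=\TD_b\subsetneq\TR_b$; and
\item $\EC_\infty$ and $\LARS_\infty$ are incomparable, and $\EC_\infty\cup\LARS_\infty\subsetneq\TD_\infty\subsetneq\TR_\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Propositions~\ref{pr:td}--\ref{pr:ec} give $\EC_b\cup\LARS_b\subseteq\TD_b\subseteq\TR_b$ for all $b$.
Together with Theorem~\ref{th:global}, they give $\LARS_b=\TD_b$ for finite $b$.
Part~1 now follows from Theorems~\ref{th:complete} and~\ref{th:dyn}.
For $4\le b\le\infty$, Theorem~\ref{th:gap} gives $\TD_b\ne\TR_b$.
Theorem~\ref{th:latency} gives $\LARS_b\not\subseteq\EC_b$, because $P_\oplus$ is globally stratified.
Theorem~\ref{th:unbounded} completes the incomparability.
Finally, take the union of the unary queries of Theorems~\ref{th:latency} and~\ref{th:unbounded}, over the union of their schemas.
It is in $\TD_\infty$.
On streams that use only one of the schemas, it is the corresponding query, so it is in neither $\EC_\infty$ nor $\LARS_\infty$.
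\end{proof}

\section{Summary, Related and Further Work}\label{sec:related}

TD expresses all tractable stream queries exactly when at most three events of each type may be simultaneous.
With a fourth, bounded-variable reasoning can need exponentially more memory than an ordinary algorithm, and \ecde\ is provably weaker than LARS.
Temporal stratification adds power to global stratification only at unbounded rate.

The inclusions of LARS and \ecde\ in TD are due to Mantenoglou~\cite{M26}.
Leone et al.~\cite{LMMP22} compare LARS with the language of I-DLV-sr.
Their separations rest on derivations into the past and on rules that define input predicates, neither of which is needed here.

The threshold between three and four has offline predecessors.
Immerman and Lander~\cite{IL90} identify graphs with colour classes of size three using boundedly many variables, and Cai, F\"urer and Immerman~\cite{CFI92} show that this is impossible for size four.
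Closest to our setting are Turing machines with atoms~\cite{BKLT13}, whose input letters resemble our snapshots.
Klin et al.~\cite{KLOT14} use majority operations to characterise the alphabets on which these machines determinise, and relate this to capturing polynomial time by fixed-point logic.
Lemma~\ref{le:pairs} follows that idea, and its last step is the argument of Baker and Pixley~\cite{BP75}.
In these works the whole input remains available.
Theorem~\ref{th:complete} canonises in one pass, with a state whose size is independent of the length of the stream.

Chomicki~\cite{C95} showed that past temporal logic admits bounded history encodings, and Toman~\cite{T01} studied the expiration of histories for queries with explicit time variables.
Abiteboul, Herr and Van den Bussche~\cite{AHV99} separated such queries from temporal logic by communication complexity.
Their separating query asks for two equal snapshots, and needs exponential memory in \emph{every} online algorithm.
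Theorem~\ref{th:gap} exhibits a different obstacle.
Its query is first-order and has a near-linear memory algorithm, yet no bounded-variable reasoner evaluates it with subexponential memory.

FO-machines are the dynamic programs of~\cite{DST95,PI97}.
Ordering objects by arrival is standard in that area~\cite{E98}, and the periodic restarts in Theorem~\ref{th:dyn} follow the strategy of Datta et al.~\cite{DMSVZ19}.
Lower bounds for unrestricted arity are known for unordered initial databases, where Gr\"adel and Siebertz~\cite{GS12} treat equal cardinality and tree isomorphism, and for changes of more than polylogarithmic size~\cite{DKMTVZ20}.
Theorem~\ref{th:latency} concerns a Datalog query, an initially empty database, and four unordered insertions per step.
Systems of parity equations were previously used for static bounds on quantifier rank~\cite{BN16}.

Two questions remain.
By Theorem~\ref{th:dyn}, settling the power of \ecde\ below rate four means settling (D).
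At unbounded rate, a single snapshot can hold an arbitrary database, so a complete ESL with an effective syntax would have to overcome the open problem of finding a logic for polynomial time.
On the practical side, our embeddings bound the state kept between time-points, but the work per step may be a polynomial of high degree.
It would be useful to implement the built-in of Proposition~\ref{pr:builtin} inside a materialisation engine.

\end{document}
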